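\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tx}{\tilde{x}}
\newcommand{\poly}{\mathrm{poly}}
\DeclareMathOperator{\re}{Re}

\title{Temporal-Difference Learning Is Provably Harder than Regression,\\ Even for a Single Neuron}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Neural temporal-difference learning (TD) converges globally in the kernel regime, where the features stay fixed. In supervised learning, networks outperform that regime by learning features. We prove that no such improvement is possible in general for methods that learn from one-step transitions, even on-policy, with Gaussian inputs and exact realizability. Let $d$ be the dimension and $H=1/(1-\gamma)$ the horizon. When the value function is a single ReLU neuron, every statistical query algorithm has cost $\min\{d,H\}^{\Omega(\log H/\log\log H)}$. For value functions of smoothness $s$, the optimal cost of accuracy $\eps$ is $(d/K)^{\Theta(K)}$, where $K=(H/\eps^2)^{1/s}\le d/2$, and neural TD with frozen features attains it. Under a worst-case lattice assumption, the smooth problem is hard for all polynomial-time algorithms. Monte Carlo regression solves each of these hard instances in polynomial time. The results extend to multi-step TD, off-policy evaluation from complete trajectories, and Q-learning.
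\end{abstract}

\section{Introduction}
Temporal-difference learning (TD) estimates a value function from one-step transitions, by using its current prediction in place of the unobserved future. The alternative is Monte Carlo regression on complete returns. In both cases, the reason to use a neural network is that it can discover the few features on which the value depends. For regression this benefit is well understood. A single ReLU neuron is learned in polynomial time, although polynomially many random features cannot approximate it accurately \cite{YS}, and similar separations hold for functions of several hidden directions \cite{DLS}.

For TD, the known guarantees are weaker. Cai, Yang, Lee, and Wang \cite{Cai} prove that neural TD converges globally from independent stationary transitions, for arbitrary transition dynamics. The optimum they reach is that of the network linearized at initialization, so the guarantee is that of a kernel method. Later work asks whether TD can also learn a representation \cite{Zhang,AL,SKI,Li}. It has remained unknown whether a value function that is easy to learn by regression is also easy to learn from transitions, by TD or by any other method.

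A negative answer has to overcome three obstacles. (i) On-policy evaluation involves neither exploration nor distribution shift. For the classes above, polynomially many transitions determine the value function, so any barrier must be computational. (ii) Realizability requires the Bellman equation to hold exactly at every state, which prevents a direct use of hardness results for adversarial labels. (iii) Stationarity forces the reward to be correlated with the value function that one wants to conceal.

\vskip4pt
\noindent{\bf Contribution:} We show that the answer is negative, and we determine the price of bootstrapping. First, we construct Markov reward processes whose stationary law is standard Gaussian and whose value function is exactly one ReLU neuron, but for which every statistical query algorithm on transitions has superpolynomial cost. This covers noisy TD with any architecture, width, initialization, or target network. Second, for smooth value functions we prove upper and lower bounds that match up to a constant in the exponent. For one derivative and constant accuracy, the cost is $(d/H)^{\Theta(H)}$. The upper bound is attained with frozen features, whereas the lower bound holds even if the value function is known up to one direction and one sign. In this worst-case sense, the kernel regime is optimal for TD. Third, under a lattice assumption, we remove the restriction to statistical queries.

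The constructions place one high-degree function of a hidden direction in the transitions and another in the rewards. A single transition exposes at most one of them, and neither can be detected efficiently. Along a trajectory the two multiply, and their product has a low-degree component. The horizon amplifies this component until it dominates the value function.

\vskip4pt
\noindent{\bf More Related Work:} The kernel analysis of \cite{Cai} builds on linear TD \cite{TVR,BRS} and is refined in \cite{XG,Cayci,Ke}. In the mean-field regime, the guarantee of \cite{Zhang} needs a large output scale, \cite{AL} characterizes fixed points, and \cite{SKI} proves convergence under sufficiently strong regularization. Feature learning on a family with quadratic signals is established in \cite{Li}. The divergence examples of \cite{TVR,BB} concern one update rule and one approximator, and do not constrain other algorithms.

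The closest lower bounds are those of \cite{MPW,AJS}. They show that, for a \emph{misspecified} linear class, the amplification of approximation error by the Bellman equation is statistically unavoidable. Our smooth construction is a computational counterpart of their use of indistinguishable states, in which the class is correctly specified. Multi-step methods under misspecification are studied in \cite{DW}. The computational barriers of \cite{KLLM,GMR} arise from control and exploration, and the statistical barriers of \cite{FKSX,JRSW} from off-policy data. Benefits of longer backups in deep reinforcement learning are reported in \cite{Ami,Park}.

We use the hidden-direction method of \cite{DKS}, with a second-moment argument as in \cite{AS}. That method also shows that \emph{agnostic} ReLU regression is hard \cite{DKZ,GGK}. Our lattice reduction starts from continuous LWE \cite{BRST}, as does the hardness result for periodic neurons in \cite{SZB}.

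\section{Background}
Section \ref{sec:pe} fixes the evaluation problem, and Section \ref{sec:model} the models of computation.

\subsection{Policy Evaluation}\label{sec:pe}
A fixed policy $\pi$ induces a Markov reward process on state-action pairs, which we represent by $x\in\R^d$. From $x$, the process jointly draws a reward $r$ and a successor $x'$. In particular, the reward may depend on the successor. Write $\bar r(x)=\E[r\,|\,x]$ and $Pf(x)=\E[f(x')\,|\,x]$. Let $\gamma\in(0,1)$ be the discount factor and $H=1/(1-\gamma)$.

We call the process \emph{Gaussian} if $\mu=N(0,I_d)$ is stationary. Its value function $Q^\pi$ is then the unique solution in $L^2(\mu)$ of $Q=\bar r+\gamma PQ$. We call it \emph{restarting} if each step moves to a fresh sample of $\mu$ with probability $1-\gamma$. A restarting process is within $\gamma^t$ of $\mu$ in total variation after $t$ steps.

Put $A=I-\gamma P$. Since $\|Pe\|_\mu\le\|e\|_\mu$, we have $2\langle Ae,e\rangle_\mu-\|Ae\|_\mu^2=\|e\|_\mu^2-\gamma^2\|Pe\|_\mu^2\ge\|e\|_\mu^2/H$. Hence, for all $e,e'\in L^2(\mu)$,
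\begin{equation}\label{eq:mono}
2\langle Ae,e-e'\rangle_\mu\ge \|e\|_\mu^2/H-\|e'\|_\mu^2 .
\end{equation}

Let $h_n$ be the orthonormal Hermite polynomials, and let $f_n$ be the Hermite component of $f$ of degree $n$. For an integer $s\ge1$, the Gaussian Sobolev norm is $\|f\|_{s}^2=\sum_n(1+n)^s\|f_n\|_\mu^2$. It is equivalent to $\sum_{j\le s}\E\|\nabla^jf\|_{\rm F}^2$, with constants depending only on $s$. We denote by $\cM_s$ the class of Gaussian processes with $|r|\le1$ and $\|Q^\pi\|_s\le1$. Also, $\sigma(z)=\max\{z,0\}$, and $\cP_k$ is the space of real univariate polynomials of degree at most $k$.

\subsection{Computational Formulation}\label{sec:model}
An algorithm \emph{$\eps$-learns} a family of processes if, on each member, it returns $\hat Q$ with $\|\hat Q-Q^\pi\|_\mu\le\eps$ with probability at least $2/3$. It may know the family, and $\hat Q$ may have any form. As in \cite{Cai}, the data come from the law $\nu$ of a stationary transition $(x,r,x')$.

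\begin{definition}[Statistical Queries \cite{Kearns}]
A statistical query (SQ) algorithm adaptively chooses $M$ functions $\phi(x,r,x')$ with values in $[-1,1]$. For each, it receives $\nu(\phi)=\E_\nu[\phi]$ up to an adversarial error of at most $\tau\le1$. Its \emph{cost} is $M/\tau^2$.
\end{definition}

Our lower bounds also hold when the errors are independent $N(0,\tau^2)$ variables. Each coordinate of a population semigradient with per-sample clipping is one query. Thus $T$ noisy TD updates of any model with $m$ parameters have cost $mT/\tau^2$. Momentum, target networks, and projections are covered as well.

For unrestricted algorithms that receive independent samples of $\nu$, we use the following assumption. Such algorithms must return an efficiently computable $\hat Q$.

\begin{assumption}[Continuous LWE]\label{as:clwe}
Let $v$ be uniform on the unit sphere of $\R^{d-2}$ and $\Omega=d+1$. Consider independent samples $(G,\vartheta)$ with $G\sim N(0,I_{d-2})$ and $\vartheta=\Omega v^\top G+N(0,1) \bmod 2\pi$. No polynomial-time algorithm distinguishes them with constant advantage from samples in which $\vartheta$ is uniform and independent of $G$.
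\end{assumption}

This is the problem $\mathrm{CLWE}$ of \cite{BRST} in dimension $n=d-2$, with noise $(2\pi)^{-1/2}$ and frequency $\Omega/\sqrt{2\pi}$. For constant noise in $(0,1)$ and polynomially bounded frequency at least $2\sqrt n$, they give a polynomial-time quantum reduction to it from worst-case GapSVP with approximation factor $\tilde O(n)$. The assumption therefore holds unless that lattice problem has a polynomial-time quantum algorithm.

\section{Neural Temporal-Difference Learning}
Our upper bound uses the projected and averaged TD iteration of \cite{Cai}, on the two-layer network
\[
\hat Q(x;a)=a^\top\Phi(x),\qquad \Phi_j(x)=m^{-1/2}\sigma(W_j^\top x-b_j),\quad j=1,\dots,m .
\]
We train the output layer only, so that no features are learned.

\vskip4pt
\noindent{\bf Algorithm 1} (Neural TD with Frozen Features).
\begin{enumerate}
\item Draw each $W_j$ uniformly from the unit sphere and each $b_j$ uniformly from $[-L,L]$. Set $a(0)=0$.
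\item For $t=0,\dots,T-1$, draw $(x,r,x')\sim\nu$ and set
\[
g(t)=\bigl(r+\gamma\hat Q(x';a(t))-\hat Q(x;a(t))\bigr)\Phi(x).
\]
Let $a(t+1)$ be the projection of $a(t)+T^{-1/2}g(t)$ onto $\{\|a\|_2\le B\}$.
\item Return $\hat Q_{\rm out}=T^{-1}\sum_{t<T}\hat Q(\cdot\,;a(t))$.
\end{enumerate}

By \eqref{eq:mono}, TD reaches accuracy $\eps$ once the features approximate $Q^\pi$ to within about $\eps/\sqrt H$. On $\cM_s$, it is enough to represent all polynomials of degree of order
\begin{equation}\label{eq:K}
K=(H/\eps^2)^{1/s}.
\end{equation}
This appears wasteful when $Q^\pi$ has only one unknown direction. The next section shows that its cost cannot be avoided.

\section{Main Results}
Section \ref{sec:neuron} treats a single neuron. Section \ref{sec:sharp} gives the sharp exponent for smooth value functions, and Section \ref{sec:easy} identifies the source of the hardness.

\subsection{Hardness of a Single Neuron}\label{sec:neuron}

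\begin{theorem}[Single Neuron]\label{thm:relu}
There are absolute constants $c,H_0>0$ with the following property. For $H\ge H_0$ and $d\ge\log^2H$, there is a family of restarting Gaussian processes, each satisfying
\[
Q^\pi(x)=\sigma(w^\top x)\quad\text{for some unit vector } w,
\]
such that every SQ algorithm that $(1/10)$-learns the family has cost at least
\[
\min\{d,H\}^{c\log H/\log\log H}.
\]
The rewards satisfy $\E r^4\le2$, and $|r|\le1$ except with probability $4H^{-(\log H)/2}$.
\end{theorem}
\begin{proof}
The proof is in Appendix \ref{app:relu}.
\end{proof}

Taking $d=H$ excludes every SQ algorithm of cost $\poly(d,H)$. The rewards cannot be uniformly bounded here, since $Q^\pi$ is unbounded.

\subsection{Optimality of the Kernel Regime}\label{sec:sharp}
In this section $s\ge1$ is an integer, $K$ is given by \eqref{eq:K}, and the positive constants $\eps_s,c_s,C_s$ depend only on $s$.

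\begin{theorem}[Lower Bound]\label{thm:lower}
Let $H\ge2$, $\eps\le\eps_s$, and $d\ge2K$. There is a family of restarting processes in $\cM_s$, indexed by a sign and a unit vector, such that every SQ algorithm that $\eps$-learns it has cost at least $(d/K)^{c_sK}$.
\end{theorem}
\begin{proof}
The proof is in Appendix \ref{app:lower}.
\end{proof}

\begin{theorem}[Matching Upper Bound]\label{thm:upper}
Under the same conditions, there are $L,B,m,T\le(d/K)^{C_sK}$ for which Algorithm 1 $\eps$-learns all of $\cM_s$. The algorithm also has an SQ implementation of cost at most $(d/K)^{C_sK}$.
\end{theorem}
\begin{proof}
The proof is in Appendix \ref{app:upper}.
\end{proof}

\begin{theorem}[Hardness for All Algorithms]\label{thm:lwe}
Let $\eps=\eps_s$. There are families of restarting processes in $\cM_s$, indexed by a sign and a unit vector and with $H=\Theta(d^{2s})$, that under Assumption \ref{as:clwe} no polynomial-time algorithm $\eps$-learns from independent transitions.
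\end{theorem}
\begin{proof}
The proof is in Appendix \ref{app:lwe}.
\end{proof}

Theorem \ref{thm:lwe} applies to stochastic neural TD with any network of polynomial size. It needs no clipping or added noise.

\subsection{Comparison with Regression}\label{sec:easy}

\begin{proposition}[Tractability from Trajectories]\label{prop:easy}
Consider any of the families in Theorems \ref{thm:relu}, \ref{thm:lower}, and \ref{thm:lwe}, with $\eps=1/10$ in the first case. Let $\eps'\in(0,1)$.
\begin{enumerate}
\item[(i)] From stationary trajectories, the family is $\eps'$-learned in time $\poly(d,H,1/\eps,1/\eps')$.
\item[(ii)] With unlimited time, it is $\eps'$-learned from $\poly(d,H,1/\eps')$ independent transitions.
\end{enumerate}
\end{proposition}
\begin{proof}
The proof is in Appendix \ref{app:easy}.
\end{proof}

Thus, on these families, replacing trajectories by independent transitions keeps the sample complexity polynomial and makes the computation superpolynomial.

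\section{Proof Sketch}
We first state a common indistinguishability lemma and then describe the two constructions.

\subsection{Hidden Directions}
Let $G_1,G_2\sim N(0,I_{d'})$ and a random element $U$ be independent. Let $\nu_0$ be the law of a transition $\Psi(U,G_1,G_2)$, for some measurable map $\Psi$.

\begin{definition}[Hidden Family]
A family $\{\nu_v\}$, indexed by unit vectors $v\in\R^{d'}$, is \emph{$(k,\delta)$-hidden in $\nu_0$} if there is a function $g(U,y_1,y_2)$ with the following properties, where $g_v=g(U,v^\top G_1,v^\top G_2)$.
\begin{enumerate}
\item[(i)] For each $U$, $g(U,\cdot)$ is orthogonal under $N(0,I_2)$ to all polynomials of degree at most $k$. Moreover, $\E g_v^2\le1$.
\item[(ii)] For all $v$ and $|\phi|\le1$, we have $|\nu_v(\phi)-\E[(1+g_v)\phi(\Psi)]|\le\delta$.
\end{enumerate}
\end{definition}

\begin{lemma}[Indistinguishability]\label{lem:sq}
Let $\{\nu_v\}$ be $(k,\delta)$-hidden in $\nu_0$, let $v$ be uniform, and put $\Delta^2=2(k/d')^{k/2}+2\delta^2$. For any SQ algorithm there are valid answers under which its output on $\nu_v$ can be coupled to its output on $\nu_0$, which is independent of $v$, so that they differ with probability at most $\Delta\sqrt{M}/\tau$. The same holds with Gaussian errors.
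\end{lemma}
\begin{proof}
The proof is in Appendix \ref{app:sq}.
\end{proof}

\subsection{Construction for Smooth Value Functions}\label{sec:smooth}
Write $x=(x_1,x_2,\tx)$ and $y=v^\top\tx$, and put
\[
Z=(x_1+\ii x_2)e^{-(x_1^2+x_2^2)/2},\qquad \theta=H^{-1/2}.
\]
Then $|Z|\le1$, $\E Z=\E Z^2=0$, and $\E|Z|^2=2/9$. Given a real function $\beta(y)$ and a complex function $\chi(y)$, both of modulus at most one, define a process with three kinds of steps.
\begin{itemize}
\item With probability $1-\gamma$, restart, with zero reward.
\item With probability $\gamma/2$, rotate $(x_1,x_2)$ by the angle $S\theta$, with zero reward. Here $S\in\{\pm1\}$ has mean $\beta(y)$.
\item With probability $\gamma/2$, stay at $x$ and pay $r\in\{\pm1\}$ with mean $\re[\chi(y)Z]$.
\end{itemize}
For each $\tx$, the rotations preserve the law of $(x_1,x_2)$, so the process is Gaussian. The function $Q=\re[F(y)Z]$ has mean zero, and $\E[e^{\ii S\theta}\,|\,y]=\cos\theta+\ii\beta\sin\theta$. Substitution shows that $Q$ solves the Bellman equation if
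\begin{equation}\label{eq:bell}
\chi=\gamma\sin\theta\,(\lambda-\ii\beta)F,\qquad
\lambda=\frac{2-\gamma^2(1+\cos\theta)}{\gamma^2\sin\theta}\in\Bigl[\frac{3}{\sqrt H},\frac{23}{\sqrt H}\Bigr].
\end{equation}
For any sign $\iota$ and frequency $\omega$, this equation has the exact solution
\begin{equation}\label{eq:sol}
\begin{aligned}
\beta&=\tfrac12\cos\omega y,\qquad F=18\iota\eps\, e^{\ii y}(1-4\ii\lambda\cos\omega y),\\
\chi&=-18\iota\eps\gamma\sin\theta\; e^{\ii y}\bigl(\lambda\cos2\omega y+\ii(\tfrac12+4\lambda^2)\cos\omega y\bigr).
\end{aligned}
\end{equation}
The observed functions $\beta$ and $\chi$ contain only frequencies of modulus at least $\omega-1$. In contrast, $F$ contains the frequency $1$ with amplitude of order $\eps$, and its high frequencies have amplitude $O(\eps/\sqrt H)$. We can therefore take $\omega^s$ of order $\sqrt H/\eps$ without leaving $\cM_s$. A frequency $\omega$ is nearly orthogonal to polynomials of degree below a constant times $\omega^2$, which gives the exponent $K$.

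\subsection{Construction for a Single Neuron}
For Theorem \ref{thm:relu} the value function is prescribed, so we must solve for the process. We begin with a reversible chain that takes small steps, and add a circulation, which preserves the stationary law. Where the neuron is active, we choose the circulation to cancel all low-degree dependence of the reward on the hidden direction. Where the neuron is inactive, a circulation has no effect on the Bellman equation. We use that region to cancel the low-degree moments of the circulation itself. Cancelling $k$ moments in this way costs a factor $(k\log H)^{O(k)}$. The small steps compensate for a small power of $H$, which allows $k$ of order $\log H/\log\log H$.

\section{Extension to Multi-Step Returns and Policy Optimization}
The proofs of Theorems \ref{thm:lower} and \ref{thm:lwe} show that even the sign $\iota$ in \eqref{eq:sol} is hard to determine with probability $2/3$. The corollaries below are proved in Appendix \ref{app:ext}.

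\subsection{Multi-Step and Off-Policy TD}
Suppose $\gamma^n\ge1/2$, and take a process from Section \ref{sec:smooth} with discount factor $\gamma^n$ and value function $Q$. Add a clock $j\in\{0,\dots,n-1\}$ that counts down cyclically. At $j=0$ the process takes its step. At other times, $x$ is unchanged and the reward is zero. With discount factor $\gamma$, this \emph{clocked process} has value function $\gamma^jQ(x)$.

\begin{corollary}[$n$-Step Returns]\label{cor:n}
Let $\eps\le\eps_s$, $K_n=((1-\gamma^n)\eps^2)^{-1/s}$, and $d\ge2K_n$. Every SQ algorithm that queries windows of $n$ consecutive transitions and $(\eps/2)$-learns the clocked family has cost at least $(d/K_n)^{c_sK_n}$. Algorithm 1 with $n$-step returns achieves cost $\poly(n)(d/K_n)^{O(K_n)}$.
\end{corollary}

Since $1/(1-\gamma^n)$ is of order $H/n$, a backup of length $n$ replaces $H$ by $H/n$ in the exponent. This remedy is unavailable off-policy, even with perfect state coverage.

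\begin{corollary}[Off-Policy Trajectories]\label{cor:off}
Under Assumption \ref{as:clwe}, no polynomial-time algorithm $(\eps_s/2)$-learns the state value function of a target policy from complete trajectories of a behavior policy. This holds with two actions, known policies that share a stationary state distribution, a uniform behavior policy, and a value function $\gamma^jQ(x)$ as above.
\end{corollary}

Delaying informative steps in order to pass from transitions to trajectories is in the spirit of \cite{JRSW}.

\subsection{Implication for Q-Learning}

\begin{corollary}[Policy Optimization]\label{cor:q}
The lower bounds of Theorems \ref{thm:lower} and \ref{thm:lwe} also hold for finding an optimal action from independent stationary transitions of the uniform exploration policy. The action gap is at least $\eps$, and the stationary state-action law of every policy is at most twice that of the exploration policy.
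\end{corollary}

\section{Conclusions}
Learning a value function from one-step transitions is computationally harder than regressing on returns, and the horizon enters the exponent. For smooth value functions, the kernel regime already attains the optimal SQ exponent. A general polynomial-time theory of feature learning in TD must therefore restrict the dynamics or use long backups, since a simple value function is not enough. Our bounds concern the worst case over dynamics. We do not know whether the exponent for a single neuron is sharp, or whether that bound follows from a lattice assumption.

\appendix

\section{Proof of Lemma \ref{lem:sq}}\label{app:sq}
Let $g^{(n)}$ be the Hermite component of $g(U,\cdot)$ of degree $n$. The pairs $(v^\top G_1,v^\top G_2)$ and $(v'^\top G_1,v'^\top G_2)$ have correlation $v^\top v'$, so
\[
|\E[g_vg_{v'}]|=\Bigl|\sum_{n>k}(v^\top v')^n\,\E[(g^{(n)})^2]\Bigr|\le|v^\top v'|^k .
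\]
For independent uniform $v,v'$, we have $\E(v^\top v')^{2k}\le(2k-1)!!/d'^k\le(k/d')^k$. Let $|\phi|\le1$ and $f=\phi(\Psi)$. The Cauchy--Schwarz inequality on the product space gives
\[
\E_v\langle f,g_v\rangle^2=\langle f\otimes f,\E_v[g_v\otimes g_v]\rangle
\le\bigl(\E_{v,v'}\langle g_v,g_{v'}\rangle^2\bigr)^{1/2}\le(k/d')^{k/2}.
\]
Hence $\E_v(\nu_v(\phi)-\nu_0(\phi))^2\le\Delta^2$.

The queries made on $\nu_0$ are independent of $v$. An adversary answers $\nu_0(\phi)$ whenever this is valid. By Markov's inequality and a union bound, one of these answers is invalid with probability at most $\min\{1,M\Delta^2/\tau^2\}\le\Delta\sqrt M/\tau$. With Gaussian errors, the chain rule bounds the relative entropy of the transcript on $\nu_0$ with respect to that on $\nu_v$ by $M\Delta^2/(2\tau^2)$, on average over $v$. Pinsker's inequality then gives the coupling. \qed

\section{Proof of Theorem \ref{thm:relu}}\label{app:relu}

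\subsection{Parameters and Moment Problems}
Let $L=\lceil\log H\rceil$ and $k=\lfloor c_0\log H/\log\log H\rfloor$. Let $N\in[\sqrt H/2,\sqrt H]$ be a multiple of $k+1$, and set
\[
t=1/(L^2N),\qquad \kappa=N^{-2/3}.
\]
In this appendix, $X\lesssim X'$ means $X\le(kL)^{Ck}X'$ with an absolute constant $C$. We chain this relation a bounded number of times. Therefore, if $c_0$ is small and $H_0$ is large, every hidden factor is at most $N^{1/6}$.

For a polynomial $p$, let $\|p\|$ be the sum of the absolute values of its coefficients. Linear functionals carry the dual norm. For $p\in\cP_{k+1}$, $|b|\le2$, and $y\sim N(0,1)$, expansion into monomials gives
\[
\|p(\cdot+b)\|\lesssim\|p\|,\qquad \|p(\cdot+t)-p\|\lesssim t\|p\|,\qquad (\E\, p(y)^2)^{1/2}\lesssim\|p\| .
\]

\begin{lemma}[Prescribed Moments]\label{lem:mom}
(i) If $b_i=b_0+it\in[-1,1]$ for $0\le i<N$, then $N\|p\|^2\lesssim\sum_ip(b_i)^2$ for all $p\in\cP_k$.

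(ii) Let $\mathcal I$ be $[2,3]$, $[-3,-2]$, or $[-1,1]$, and let $n\le k+1$. Every linear functional $\ell$ on $\cP_n$ has the form $\ell(p)=\int Fp$, where $F$ is supported on $\mathcal I$, depends linearly on $\ell$, and satisfies $\|F\|_\infty+\mathrm{Lip}(F)\lesssim\|\ell\|$.
\end{lemma}
\begin{proof}
Suppose $z_0,\dots,z_n\in[-3,3]$ are at mutual distance at least $\eta$. Lagrange interpolation gives $\|p\|\le(4/\eta)^n\sum_j|p(z_j)|$ for $p\in\cP_n$. For (i), split the $b_i$ into $N/(k+1)$ progressions of $k+1$ points with spacing $1/(L^2(k+1))$, and sum the squared inequalities.

For (ii), write $\mathcal I=[z_-,z_+]$ and $\varpi(z)=\sigma((z-z_-)(z_+-z))$. Averaging the same inequality over translates of a progression in the middle third of $\mathcal I$ gives $\|p\|^2\lesssim\int\varpi p^2$. Let $p_\ell\in\cP_n$ represent $\ell$ in the inner product $\int\varpi pq$. Then $\|p_\ell\|^2\lesssim\ell(p_\ell)$, so $\|p_\ell\|\lesssim\|\ell\|$. Take $F=\varpi p_\ell$.
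\end{proof}

\subsection{The Markov Chain}
Write $x=(u,\tx)\in\R\times\R^{d-1}$. For a unit vector $v\in\R^{d-1}$, put $y=v^\top\tx$ and $b=u/L$. We construct a process with value function $Q=\sigma(y+b)$. Dividing its rewards by $(1+L^{-2})^{1/2}$ then gives the unit vector $w=(1/L,v)/(1+L^{-2})^{1/2}$.

The transition kernel is $P=\gamma\bar P+(1-\gamma)\mu$. If $b\notin[-1,1)$, then $\bar P$ stays at $x$. The interval $[-1,1)$ is the disjoint union of the progressions
\[
b_i=b_0+it\quad(0\le i<N),\qquad b_0\in[jL^{-2},jL^{-2}+t),\quad j=-L^2,\dots,L^2-1 .
\]
The kernel $\bar P$ preserves each progression, so we fix one. All objects below depend measurably on $b_0$, and their definitions as functions of $y$ do not depend on $v$. Conditionally on the progression, $\mu$ gives level $i$ a weight $m_i$ proportional to $e^{-L^2b_i^2/2}$. These weights differ by a factor of at most $e$, so we normalize them to lie in $[1,3]$. Write $Q_i(y)=\sigma(y+b_i)$.

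Define an exchangeable pair of standard Gaussian vectors by
\begin{equation}\label{eq:pair}
\tx=\sqrt{1-\kappa^2}\,G_1-\kappa G_2,\qquad \tx'=\sqrt{1-\kappa^2}\,G_1+\kappa G_2 .
\end{equation}
Expectations over $y$ and $y'=v^\top\tx'$ refer to this pair. Let $\psi_0,\dots,\psi_{N-2}$ be antisymmetric functions of $(y,y')$, to be chosen, and let $\psi_{-1}=\psi_{N-1}=0$. Put
\[
I_i(y)=\E[\psi_i\,|\,y],\qquad J_i=\psi_{i-1}-\psi_i .
\]
From $(b_i,\tx)$, the kernel $\bar P$ moves
\begin{itemize}
\item up to $(b_{i+1},\tx)$ with probability $(1+I_i(y))/(4m_i)$, if $i<N-1$;
\item down to $(b_{i-1},\tx)$ with probability $(1-I_{i-1}(y))/(4m_i)$, if $i>0$;
\item sideways to $(b_i,\tx')$, with density $(1+J_i(y,y'))/(4m_i)$ relative to the conditional law in \eqref{eq:pair}.
\end{itemize}
Otherwise it stays. We will check that $|I_i|,|J_i|\le1/2$. By definition,
\begin{equation}\label{eq:div}
I_i-I_{i-1}+\E[J_i\,|\,y]=0 .
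\end{equation}
So the probability of staying does not depend on $\psi$ or $y$. Under $P$, it is a number $p_{\rm stay}(u)\ge\gamma/4\ge1/8$.

When $\psi=0$, the chain is reversible with respect to $\mu$. By antisymmetry, $\psi$ changes the flow into $(b_i,\tx)$ by a multiple of $I_{i-1}-I_i-\E[J_i\,|\,y]$, which vanishes by \eqref{eq:div}. Thus $\mu$ is stationary.

The Bellman equation holds if the mean reward is
\begin{equation}\label{eq:rbar}
\bar r=Q-\gamma^2\bar PQ-\gamma(1-\gamma)\E_\mu Q .
\end{equation}
At level $i$, this reads
\begin{equation}\label{eq:ri}
\bar r=\frac{\gamma^2}{4m_i}(R_i-D_i)-\gamma(1-\gamma)\E_\mu Q,
\end{equation}
where, omitting levels outside $\{0,\dots,N-1\}$,
\begin{align*}
R_i&=4m_i(\gamma^{-2}-1)Q_i-\textstyle\sum_{j=i\pm1}(Q_j-Q_i)-\E[Q_i(y')-Q_i(y)\,|\,y],\\
D_i&=I_i(Q_{i+1}-Q_i)+I_{i-1}(Q_i-Q_{i-1})+\E[J_i\cdot(Q_i(y')-Q_i(y))\,|\,y].
\end{align*}

\subsection{A Circulation with Vanishing Moments}
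Write $y=Y-\kappa\xi$ and $y'=Y+\kappa\xi$. Then $Y\sim N(0,1-\kappa^2)$ and $\xi\sim N(0,1)$ are independent. Let $f$ be their joint density, and let $a=t/(2\kappa)\le1$. Applying Lemma \ref{lem:mom} and taking the odd part, we obtain an odd function $\Gamma$ supported on $[-1,1]$, with $\|\Gamma\|_\infty\lesssim1$ and
\[
\int\Gamma p=\frac{p(a)-p(-a)}{2a}\qquad(p\in\cP_{k+1}).
\]
Let $\ell_i$ be linear functionals on $\cP_k$, with $\ell_{-1}=\ell_{N-1}=0$. Represent $\ell_i$ by $F_i^+$ on $[2,3]$ and by $F_i^-$ on $[-3,-2]$, as in Lemma \ref{lem:mom}. Define
\[
\psi_i=\psi_i^+-\psi_i^-,\qquad \psi_i^\pm=\frac{F_i^\pm(Y)\,\Gamma(\xi)}{\kappa f(Y,\xi)} .
\]
These functions are antisymmetric because $\Gamma$ is odd. For a polynomial $h(y,y')$ of degree at most $k+1$, integration in $\xi$ and then in $Y$ gives
\begin{equation}\label{eq:moments}
\E[\psi_i^\pm h]=t^{-1}\ell_i\bigl(h(\cdot-t/2,\cdot+t/2)-h(\cdot+t/2,\cdot-t/2)\bigr).
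\end{equation}
The argument of $\ell_i$ lies in $\cP_k$, since the leading terms cancel. The right-hand side is the same for both signs. Hence $\psi_i$, $I_i$, and $J_i$ are orthogonal to all polynomials of degree at most $k$.

On the support of $\psi_i^-$ we have $y,y'\le-3/2$, so every $Q_j$ vanishes. On the support of $\psi_i^+$ we have $y,y'\ge3/2$, so $Q_j(y)=y+b_j$ and $Q_j(y')=y'+b_j$. Let $p\in\cP_k$ and $p_\pm=p(\cdot\pm t/2)$. Using \eqref{eq:moments} with $h=p(y)$ and $h=p(y)(y'-y)$, we get
\[
\E[pD_i]=(\ell_i+\ell_{i-1})(p_--p_+)+(\ell_{i-1}-\ell_i)(p_-+p_+)=2\ell_{i-1}(p_-)-2\ell_i(p_+).
\]
In terms of $\Lambda_i(q)=\ell_i(q(\cdot+b_i+t/2))$, this becomes
\begin{equation}\label{eq:tele}
\E[q(y+b_i)D_i]=2\Lambda_{i-1}(q)-2\Lambda_i(q)\qquad(q\in\cP_k).
\end{equation}

\subsection{Cancelling the Moments of the Reward}
Define $s_i(q)=\E[q(y+b_i)R_i]$ on $\cP_k$. We bound the contributions of the three terms of $R_i$ to $\|s_i\|$. The first is $\lesssim1/H\le N^{-2}$. The second term is pointwise at most $2t$ in absolute value. Its absolute values sum over $i$ to at most $3t$, because $\sigma$ is convex with slopes in $[0,1]$. For the third, the operator $p\mapsto\E[p(y')\,|\,y]$ is self-adjoint, with eigenvalue $(1-2\kappa^2)^n$ on $h_n$. Moving it onto $q$ bounds the contribution by $\lesssim\kappa^2=N^{-4/3}$. Therefore
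\begin{equation}\label{eq:s}
\max_i\|s_i\|\lesssim N^{-1},\qquad \sum_i\|s_i\|\lesssim N^{-1/3}.
\end{equation}

Put $\tilde q(z)=\E q(z+y)$. The map $q\mapsto\tilde q$ is a bijection of $\cP_k$ with inverse $q(z)=\E\tilde q(z+\ii y)$, so $\|q\|\lesssim\|\tilde q\|$. By Lemma \ref{lem:mom}(i), there is a unique $\rho\in\cP_k$ with
\begin{equation}\label{eq:rho}
\sum_i\rho(b_i)\tilde q(b_i)=\sum_is_i(q)\qquad(q\in\cP_k).
\end{equation}
Taking $\tilde q=\rho$ gives $N\|\rho\|^2\lesssim N^{-1/3}\|\rho\|$, so $\|\rho\|\lesssim N^{-4/3}$. We now choose
\[
\Lambda_i(q)=\frac12\sum_{j=0}^i\bigl(\rho(b_j)\tilde q(b_j)-s_j(q)\bigr).
\]
Then $\Lambda_{-1}=0$, and $\Lambda_{N-1}=0$ by \eqref{eq:rho}, as required. By \eqref{eq:tele},
\[
\E[q(y+b_i)(R_i-D_i)]=\rho(b_i)\,\E q(y+b_i)\qquad(q\in\cP_k).
\]
Together with \eqref{eq:ri}, this shows that
\begin{equation}\label{eq:hidr}
\bar r-\E[\bar r\,|\,u]\ \text{ is orthogonal to $\cP_k$ as a function of $y$, for every } b\in[-1,1).
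\end{equation}

It remains to bound $I_i$ and $J_i$. By \eqref{eq:s}, $\|\Lambda_i\|\lesssim N^{-1/3}$ and $\|\Lambda_i-\Lambda_{i-1}\|\lesssim N^{-1}$. The same bounds hold for $\ell_i$, because consecutive shifts differ by $t\le N^{-1}$. The density $f$ is bounded below on the supports, so $|J_i|\lesssim N^{-1}/\kappa=N^{-1/3}$. Let $\varphi$ be the standard normal density. Since $\int\Gamma=0$,
\[
\varphi(y)\,\E[\psi_i^\pm\,|\,y]=\frac1\kappa\int\bigl(F_i^\pm(y+\kappa\xi)-F_i^\pm(y)\bigr)\Gamma(\xi)\,d\xi .
\]
This vanishes for $|y|>4$, and the Lipschitz bound on $F_i^\pm$ gives $|I_i|\lesssim N^{-1/3}$. Hence $|I_i|,|J_i|\le N^{-1/6}\le1/2$, and the chain is well defined.

\subsection{Rewards and the Lower Bound}
The step sizes and \eqref{eq:rbar} give $|\bar r|\le C\kappa(1+|b|+|y|)$. Put $z(x)=\bar r(x)/p_{\rm stay}(u)$. Call $x$ \emph{typical} if $b\in[-1,1)$ and $|y|\le L$. Typical states have $|z|\le1/2$, and the other states have total probability at most $4e^{-L^2/2}$.

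Rewards are paid only when the chain stays. At a typical state, the reward is a sign with mean $z(x)$. At any other state, it equals $z(x)$. Then $\E[r\,|\,x]=\bar r(x)$, so the value function is exactly $Q$. The stated bounds on $r$ follow.

We define $\nu_0$ by the same moves with $\psi=0$. When it stays with $b\in[-1,1)$, the reward is a sign with mean $z_0=\E[z\,|\,u]\in[-1/2,1/2]$. All other rewards are zero. Let $U$ consist of $u$, the type of move, the reward, and the fresh sample used by a restart. Under $\nu_0$, $U$ is independent of $(G_1,G_2)$ in \eqref{eq:pair}. For $b\in[-1,1)$, set
\[
g=I_i,\qquad g=-I_{i-1},\qquad g=J_i,\qquad g=\frac{r(z-z_0)}{1+rz_0}
\]
for an upward move, a downward move, a sideways move, and a stay, respectively. Set $g=0$ in all other cases. By \eqref{eq:moments} and \eqref{eq:hidr}, $g$ is orthogonal to polynomials of degree at most $k$. Also, $\E g^2\le1$. On typical states, $1+g_v$ is exactly the likelihood ratio of the constructed step. The remaining states contribute at most $\E[(2+|g_v|)\mathbf 1\{x\text{ not typical}\}]\le6e^{-L^2/4}$ to any query. So the family is $(k,6e^{-L^2/4})$-hidden in $\nu_0$.

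Since $\E[\sigma(w^\top x)x]=w/2$, Bessel's inequality gives $\|\sigma(w^\top\cdot)-\sigma(w'^\top\cdot)\|_\mu\ge\|w-w'\|_2/2$. If one function is within $1/10$ of the value functions for both $v$ and $v'$, then $\|v-v'\|_2\le1/2$, and so $v^\top v'\ge7/8$. An output independent of $v$ therefore succeeds with probability at most $(8/7)^2/(d-1)\le1/3$. Lemma \ref{lem:sq} now gives
\[
M/\tau^2\ge\frac1{9\Delta^2}\ge c\min\bigl\{((d-1)/k)^{k/2},\,e^{L^2/2}\bigr\}\ge c\min\{d,H\}^{k/4}.
\]
The last step uses $(d-1)/k\ge\sqrt d$ and $k\le L$. \qed

\section{Proofs for Sections \ref{sec:sharp} and \ref{sec:easy}}
We use two classical bounds: Cram\'er's inequality $|h_n(z)|\le2e^{z^2/4}$, and the hypercontractive inequality $\|h_n\|_{L^4}\le3^{n/2}$. Constants $C$ may depend on $s$, and $\|\cdot\|_{C^s}$ is the largest supremum norm of the derivatives of order at most $s$.

\subsection{Proof of Theorem \ref{thm:lower}}\label{app:lower}

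\begin{lemma}[Exact Orthogonality]\label{lem:corr}
If $1\le k\le\alpha^2/50$, there is a function $\zeta_\alpha$ with $\|\zeta_\alpha\|_{C^s}\le Ck^{1+s/2}e^{-\alpha^2/4}$ such that $e^{\ii\alpha y}-\zeta_\alpha(y)$ is orthogonal to $\cP_k$ under $N(0,1)$.
\end{lemma}
\begin{proof}
The Hermite functions $e_j(y)=h_j(\sqrt2y)e^{-y^2/2}$ satisfy
\[
|e_j|\le2,\qquad \sqrt2\,e_j'=\sqrt j\,e_{j-1}-\sqrt{j+1}\,e_{j+1},\qquad \E[h_l(\sqrt2y)e_j(y)]=\mathbf 1\{l=j\}/\sqrt2 .
\]
So $\zeta_\alpha=\sqrt2\sum_{j\le k}a_je_j$, with $a_j=\E[h_j(\sqrt2y)e^{\ii\alpha y}]$, gives the orthogonality. The Hermite generating function yields $\sum_ja_jz^j/\sqrt{j!}=\exp(z^2/2+\ii\sqrt2\alpha z-\alpha^2/2)$. For $j\le k$, Cauchy's estimate on $|z|=\sqrt k$ and $j!\le k^j$ give $|a_j|\le\exp(k/2+|\alpha|\sqrt{2k}-\alpha^2/2)\le e^{-\alpha^2/4}$.
\end{proof}

In \eqref{eq:sol}, take $\omega=c_1\sqrt K$ with $c_1\le1$. Then $\|F\|_{C^s}\le C\eps(1+\lambda\omega^s)\le C(\eps+c_1^s)$. All derivatives of $Z$ are bounded, so $\|\re[FZ]\|_s\le C\|F\|_{C^s}$. We choose $c_1$ small and then $\eps_s$ small, so that $\|\re[FZ]\|_s\le1/2$ and $\|F\|_{C^s}\le1/2$. Decreasing $\eps_s$ also makes $\omega\ge c_1\eps_s^{-1/s}$ as large as we wish, and the four Fourier coefficients of $\chi$ as small as we wish. Below, $o(1)$ denotes a quantity that tends to zero with $\eps_s$, uniformly in $H$, $\eps$, and $d$.

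Let $k=\lfloor\omega^2/200\rfloor$. Every frequency $\alpha$ in $\beta$ and $\chi$ has $|\alpha|\ge\omega/2$. Replace each $e^{\ii\alpha y}$ by $e^{\ii\alpha y}-\zeta_\alpha$. Since $\zeta_{-\alpha}=\overline{\zeta_\alpha}$, this gives a real $\tilde\beta$ and a complex $\tilde\chi$. Both have modulus at most one and are orthogonal to $\cP_k$. By \eqref{eq:bell}, the resulting process has value function $Q^\pi=\re[\tilde FZ]$, where
\[
\tilde F-F=\frac{(\tilde\chi-\chi)/(\gamma\sin\theta)+\ii(\tilde\beta-\beta)F}{\lambda-\ii\tilde\beta}.
\]
The denominator has modulus at least $\lambda$, and $1/\lambda\le\sqrt H\le(\omega/c_1)^s$. Differentiating $s$ times gives $\|\tilde F-F\|_{C^s}\le\eps\,\omega^{C}e^{-\omega^2/16}=\eps\cdot o(1)$. Hence the process belongs to $\cM_s$.

Define $\mathcal S(f)=\E_\mu[f\re Z]$. For both the original and the corrected process, the moments of $Z$ give
\begin{equation}\label{eq:sign}
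\iota\,\mathcal S(Q^\pi)=\tfrac{\iota}{9}\re\E F(y)+\eps\cdot o(1)=2\eps\bigl(e^{-1/2}+o(1)\bigr)\ge\eps .
\end{equation}
Since $\|\re Z\|_\mu=1/3$, every $\eps$-accurate $\hat Q$ satisfies $\iota\,\mathcal S(\hat Q)\ge2\eps/3$, and so determines $\iota$.

Let $\nu_0$ correspond to $\beta=\chi=0$. Take $G_1=\tx$, and let $U$ contain all other randomness of the step. The likelihood ratio of the corrected process is $1+g_v$, where $g$ equals $S\tilde\beta(y)$ on a rotation, $r\re[\tilde\chi(y)Z]$ on a stay, and zero on a restart. Thus, for each $\iota$, the family is $(k,0)$-hidden in the same $\nu_0$. By Lemma \ref{lem:sq}, a uniform $\iota$ is found with probability at most $1/2+\Delta\sqrt M/\tau$. Success with probability $2/3$ therefore requires
\[
M/\tau^2\ge\tfrac1{72}\bigl((d-2)/k\bigr)^{k/2}\ge(d/K)^{c_sK}. \tag*{$\square$}
\]

\subsection{Proof of Theorem \ref{thm:upper}}\label{app:upper}
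Let $R=(d/K)^K\ge2^K$ and $\delta^2=\eps^2/(100H)$. Then $d$ and $1/\delta$ are at most $R^C$.

\vskip4pt
\noindent{\bf Approximation:} Let $k=\lceil\delta^{-2/s}\rceil\in[K,101K]$. The Hermite truncation $p$ of $Q^\pi$ at degree $k$ has $\|p-Q^\pi\|_\mu\le\delta$. Identify its component of degree $n$ isometrically with a symmetric tensor $T_n$, so that $h_n(W^\top x)$ corresponds to $W^{\otimes n}$ for unit $W$. For $W$ uniform on the sphere, $G\sim\mu$, and any symmetric tensor $X$ of order $n$,
\[
\E\langle X,W^{\otimes n}\rangle^2=\frac{\E\langle X,G^{\otimes n}\rangle^2}{\E\|G\|_2^{2n}}\ge\frac{n!\,\|X\|^2}{(d+2n)^n}.
\]
Here we kept only the top Hermite component of $\langle X,G^{\otimes n}\rangle$. Thus the second-moment operator $\Sigma_n$ of $W^{\otimes n}$ is invertible on symmetric tensors. The function $\alpha_n(W)=\langle\Sigma_n^{-1}T_n,W^{\otimes n}\rangle$ satisfies $\E[\alpha_nW^{\otimes n}]=T_n$ and
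\[
\E\alpha_n^2\le(d+2n)^n/n!\le\bigl(e(d+2k)/k\bigr)^k\le R^C .
\]
It follows that $p(x)=\sum_{n\le k}\E_W[\alpha_n(W)h_n(W^\top x)]$.

Fix a smooth function $\eta:\R\to[0,1]$, supported on $[-1,1]$ and equal to one on $[-1/2,1/2]$. Put $\tilde h_n=h_n\,\eta(\cdot/L)$. By H\"older's inequality, $\|h_n-\tilde h_n\|_{L^2}\le2\cdot3^{k/2}e^{-L^2/32}$. For $L=C\sqrt{\log R}$, replacing every $h_n$ by $\tilde h_n$ therefore changes $p$ by at most $\delta$. Cram\'er's inequality and $h_n'=\sqrt n\,h_{n-1}$ give $\|\tilde h_n''\|_\infty\le R^C$. Moreover, $\tilde h_n(z)=\int_{-L}^L\tilde h_n''(b)\sigma(z-b)\,db$. So $\alpha(W,b)=2L\sum_n\alpha_n(W)\tilde h_n''(b)$ satisfies
\[
\E\alpha^2\le R^C,\qquad \bigl\|Q^\pi-\E_{W,b}[\alpha\,\sigma(W^\top\cdot-b)]\bigr\|_\mu\le2\delta .
\]
Set $a^*_j=\alpha(W_j,b_j)/\sqrt m$. Then $\E\|a^*\|_2^2=\E\alpha^2$, and the mean squared sampling error of $\hat Q(\cdot\,;a^*)$ is at most $(1+L^2)\E\alpha^2/m$. For suitable $B,m\le R^C$, Markov's inequality gives, with probability at least $0.9$,
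\[
\|a^*\|_2\le B,\qquad \|e^*\|_\mu\le3\delta,\quad\text{where } e^*=\hat Q(\cdot\,;a^*)-Q^\pi .
\]

\vskip4pt
\noindent{\bf Convergence:} We condition on this event and follow the monotonicity argument of \cite{BRS,Cai}. Let $e_t=\hat Q(\cdot\,;a(t))-Q^\pi$ and $\bar g(t)=\E[g(t)\,|\,a(t)]$. The Bellman equation gives $\bar g(t)^\top(a^*-a(t))=\langle Ae_t,e_t-e^*\rangle_\mu$. Since $\E\|\Phi(x)\|_2^4\le CL^4$, we have $\E\|g(t)\|_2^2\le V$ for some $V\le R^C$. Projection is nonexpansive, so
\[
\E\|a(t+1)-a^*\|_2^2\le\E\|a(t)-a^*\|_2^2-2T^{-1/2}\,\E\langle Ae_t,e_t-e^*\rangle_\mu+V/T .
\]
Summing over $t$, and using \eqref{eq:mono} and Jensen's inequality, we obtain
\[
\E\|\hat Q_{\rm out}-Q^\pi\|_\mu^2\le H\bigl(9\delta^2+(B^2+V)/\sqrt T\bigr)\le\eps^2/10
\]
for some $T\le R^C$. The overall success probability is at least $0.8$.

For the SQ implementation, replace $g(t)$ by an estimate of $\bar g(t)$. Clipping a coordinate at level $D$ introduces a bias of at most $V/D$, and querying it introduces an error of at most $D\tau$. With suitable $D,1/\tau\le R^C$, the Euclidean error is at most $\delta^2/(4B)$. After enlarging $V$ by a constant factor, this adds at most $H\delta^2$ to the last display. The implementation makes $mT$ queries. \qed

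\subsection{Proof of Theorem \ref{thm:lwe}}\label{app:lwe}
Use the uncorrected process \eqref{eq:sol}, and choose $H$ so that $\omega=c_1\sqrt K=d$. Then $H=\Theta(d^{2s})$. We draw a uniform sign $\iota$ and simulate transitions from the samples $(G,\vartheta)$ of Assumption \ref{as:clwe}.

First, we can change the frequency to any $\alpha\in[d-1,d+1]$. Put $\tx=(\Omega/\alpha)G$, and accept the sample with probability $\exp(-(1-\alpha^2/\Omega^2)\|\tx\|_2^2/2)$. The acceptance rate is $(\alpha/\Omega)^{d-2}\ge e^{-2}$. An accepted $\tx$ is standard Gaussian, and for integers $j\ne0$,
\[
\E[e^{j^2/2}e^{\ii j\vartheta}\,|\,\tx]=e^{\ii j\alpha y}.
\]
If $\vartheta$ is uniform, this conditional expectation is zero instead.

Next, draw $(x_1,x_2)$ and the type of step. A restart needs only fresh Gaussian vectors. For a rotation, take $\alpha=\omega$ and draw $S$ with mean $\frac12e^{1/2}\cos\vartheta$. For a stay, write $\chi=\sum_{l=1}^4\chi_le^{\ii j_l\alpha_ly}$, where the pairs $(j_l,\alpha_l)$ are
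\[
(1,\omega+1),\quad(-1,\omega-1),\quad(2,\omega+\tfrac12),\quad(-2,\omega-\tfrac12).
\]
Choose $l$ uniformly, take $\alpha=\alpha_l$, and draw the sign $r$ with mean $4e^{j_l^2/2}\re[\chi_le^{\ii j_l\vartheta}Z]$. This mean lies in $[-1,1]$ because the $\chi_l$ are small. Finally, discard $\vartheta$ and $l$.

Structured samples produce independent transitions of the process indexed by $(\iota,v)$. Uniform samples produce $\nu_0$, independently of $\iota$. Run the learner, clip its output to $[-1,1]$, and estimate $\mathcal S(\hat Q)$ to within $\eps/3$ by sampling. Clipping does not increase the error, since $|Q^\pi|\le1$. By \eqref{eq:sign}, the sign of the estimate equals $\iota$ with probability at least $0.6$ in the structured case. In the uniform case this probability is $1/2$. This contradicts Assumption \ref{as:clwe}. \qed

\subsection{Proof of Proposition \ref{prop:easy}}\label{app:easy}
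(i) Let $\mathcal G=\sum_{t\le\mathcal T}r_t$ along a trajectory from $x$, where $\mathcal T$ is independent and $\Pr(\mathcal T\ge t)=\gamma^t$. Then $\E[\mathcal G\,|\,x]=Q^\pi(x)$ and $\|\mathcal G\|_{L^4}\le\sum_t\gamma^{t/4}\|r\|_{L^4}=O(H)$. For a single neuron, $\E[\mathcal Gx]=w/2$. For the smooth families, $\E[\mathcal G\re Z]$ determines $\iota$ by \eqref{eq:sign}, and
\[
\operatorname{Im}\E[\mathcal G\bar Z\tx]=2\iota\eps\bigl(e^{-1/2}+o(1)\bigr)v .
\]
These random vectors have second moment $O(H^2d)$. Empirical means of polynomially many rollouts therefore recover the sign, and the direction to within $\eps'$. In each family, the value function is $1$-Lipschitz in its direction as a map into $L^2(\mu)$.

(ii) The value functions have an $\eta$-net $\mathcal F$ with $\log|\mathcal F|=O(d\log(3/\eta))$. Let $f_0\in\mathcal F$ be within $\eta$ of $Q^\pi$. For $f,f'\in\mathcal F$, put
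\[
\mathcal E(f,f')=\E\bigl[(f'-f)(x)\cdot(r+\gamma f(x')-f(x))\bigr]=\langle A(f-Q^\pi),f-f'\rangle_\mu .
\]
The integrands have bounded variance. With probability at least $2/3$, medians of means estimate all of these quantities to within $\eta$ from $O(\eta^{-2}\log|\mathcal F|)$ transitions. Let $\hat f$ minimize the estimate of $\max_{f'}\mathcal E(f,f')$. Then $\mathcal E(\hat f,f_0)\le\max_{f'}\mathcal E(f_0,f')+2\eta\le6\eta$. By \eqref{eq:mono}, $\|\hat f-Q^\pi\|_\mu^2\le H(12\eta+\eta^2)$. Take $\eta=\eps'^2/(13H)$. \qed

\section{Proofs of the Extensions}\label{app:ext}

\begin{proof}[Proof of Corollary \ref{cor:n}]
Use the family of Theorem \ref{thm:lower} with discount factor $\gamma^n$. A window of $n$ transitions contains exactly one step at $j=0$. It is therefore a function of a uniform clock and one transition of the original process, so each query on windows is a query on that transition. If $\hat V$ is $(\eps/2)$-accurate, then $n^{-1}\sum_j\gamma^{-j}\hat V(\cdot,j)$ is $\eps$-accurate for $Q$. Theorem \ref{thm:lower} gives the lower bound.

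For each fixed $j$, the $n$-step transitions form a process in $\cM_s$ with discount factor $\gamma^n$ and value function $\gamma^jQ$. Run Algorithm 1 with shared features and one output layer for each $j$. The approximation event in Appendix \ref{app:upper} holds for all $j$ at once, with $\gamma^ja^*$ in place of $a^*$. Averaging the mean squared errors over $j$ gives the upper bound.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:off}]
Add a clock of length $n=d$ to the family of Theorem \ref{thm:lwe}. The horizon remains polynomial in $d$. The action \emph{keep} follows the clocked process. The action \emph{refresh} advances the clock, draws $x$ afresh from $\mu$, and pays nothing. The target policy always keeps. Under both the target and the uniform policy, the product of $\mu$ and the uniform clock is stationary.

To simulate behavior trajectories of total length $T$, first draw the clocks and all actions. Except with probability $T2^{-n}$, there is no run of $n$ consecutive keeps. In that case, each segment between refreshes starts from a fresh Gaussian and contains at most one keep at $j=0$. It can thus be generated from one independent transition. For polynomial $T$ the simulation error is negligible, so the distinguisher of Appendix \ref{app:lwe} applies.
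\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:q}]
Let $Q$ be the value function of a process from either smooth family. Redirect every restart to a new state $s_0$ with two actions $a=\pm1$ and zero reward. Action $a$ leads to a point with density $1+a\re Z$ relative to $\mu$. All other states have a single action.

The restart probability does not depend on $x$, and $\E_\mu Q=0$. Hence, under any policy, the value at $x$ is $Q(x)$ plus a constant. The optimal action values therefore satisfy $Q^*(s_0,1)-Q^*(s_0,-1)=2\gamma\mathcal S(Q)$. By \eqref{eq:sign}, the optimal action is $\iota$, and its gap is at least $\eps$.

Every policy gives $s_0$ the stationary mass $(1-\gamma)/(2-\gamma)$. Under uniform exploration, the remaining mass is distributed as $\mu$. Under any other policy it has density at most $2$ relative to $\mu$, because rotations and stays preserve this bound. This proves the coverage claim.

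Finally, a stationary exploration transition is a known random function of one transition of the original process, since a restart is recognized by the change in $\tx$. Finding the optimal action therefore determines $\iota$ from the original transitions, which is ruled out by Appendices \ref{app:lower} and \ref{app:lwe}.
\end{proof}

\end{document}
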